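# Leave-one-out prediction from the exact posterior of mixture weights: three regimes for Beta–Liouville priors

Claude

*Autonomous unpublished manuscript*

## Abstract

For a mixture with known components and a Beta–Liouville prior on the weights, the evidence can be computed exactly, and hence so can every leave-one-out prediction. We ask how far the total leave-one-out log score can fall below the maximised log-likelihood, in the worst case over the components and the data. If the component labels are visible, this gap is bounded for every Beta–Liouville prior. If they are hidden, we show that it is governed by an explicit index $\sigma$ of the hyperparameters. The gap has exact order $1$, $\log\log n$ or $\log n$ according as $\sigma<1$, $\sigma=1$ or $\sigma>1$. The worst-case Kullback–Leibler risk of the posterior predictive has the same order divided by $n$. For the Dirichlet$(\frac12,\dots,\frac12)$ prior, the risk is thus of order $1/n$ with two components, $\log\log n/n$ with three, and $\log n/n$ with four or more. The classification follows from upper and lower bounds for general priors in terms of a doubling constant on convex sets. Finally, for every fixed symmetric Dirichlet parameter below one, the coefficient of $\log n$ in the gap grows exponentially with the number of components, although for the evidence it grows at most linearly.

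## 1 Introduction

Suppose that $x_1,\dots,x_n$ are modelled by a mixture $p_w=\sum_{j=1}^K w_jf_j$ of $K\ge2$ known densities. The weight vector lies in the simplex $\Delta$, of dimension $d=K-1$, and has prior $\Pi$. We assume throughout that $\sum_jf_j>0$ everywhere and that $\Pi$ charges the interior of $\Delta$. The main example is the Beta–Liouville prior $\mathcal{BL}(\boldsymbol\alpha,\gamma)$, with positive parameters and density

$$
\pi(w)\propto s^{\gamma-a}\prod_{j=1}^K w_j^{\alpha_j-1},\qquad s=\sum_{j=1}^d w_j,\quad a=\sum_{j=1}^d\alpha_j. \tag{1}
$$

The choice $\gamma=a$ gives the Dirichlet prior.

Meshcheryakov (2026) computes the evidence $Z=\int\prod_i p_w(x_i)\,d\Pi(w)$ under (1) by dynamic programming. Omitting the $i$-th factor gives $Z_{-i}$, and with it the leave-one-out prediction $\hat p_{-i}(x_i)=Z/Z_{-i}$. This ratio has two familiar uses:

1. **Local false discovery rates.** It is the denominator in Bayes' formula for the label of $x_i$.
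2. **Cross-validation.** The sum $\sum_i\log\hat p_{-i}(x_i)$ is the usual score for the posterior predictive $\hat p_n=p_{\bar w}$, where $\bar w$ is the posterior mean.

For two components, that paper's simulations show little sensitivity to the choice among flat, Jeffreys and informative priors. We ask whether these exact predictions are equally good, up to constants, for all priors in (1), whatever the components.

Two standard tools bear on this question. The first is asymptotic expansion:

- In regular models, the predictive risk is asymptotic to $d/(2n)$ for smooth positive priors (see Aslan, 2006). Watanabe (2010) treats cross-validation in singular models.
- These expansions are not uniform in the components or up to the boundary of $\Delta$, where rare signals lie.

The second is sequential regret:

- The bounds of Cover (1991) and Cover and Ordentlich (1996) are uniform. For Dirichlet$(\frac12,\dots,\frac12)$, $\log Z$ is within $\frac d2\log(n+1)+\log2$ of the maximised log-likelihood.
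- They control a sum over sample sizes. Grünwald and Kotłowski (2011) posed the problem of passing from such bounds to the risk at one sample size.

The closest uniform result is due to Compton et al. (2026). They attain risk $O(K/n)$ for arbitrary components with an estimator built from coverings, with additional logarithms under misspecification. Leave-one-out arguments give $O(1/n)$ risk in other settings in Forster and Warmuth (2002), Mourtada and Gaïffas (2022), and Høgsgaard, Rebeschini and Wegel (2026). The last of these proves a deterministic leave-one-out inequality for exponential weights on a finite class with bounded losses. To our knowledge, the dependence of the worst-case error on the prior has not been determined for the mixture posterior.

We study the worst-case *leave-one-out gap* and the worst-case risk:

$$
G_n=\sup_{f,\,x}\Big\{\max_{w\in\Delta}\sum_{i=1}^n\log\frac{p_w(x_i)}{\hat p_{-i}(x_i)}\Big\},\qquad
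R_n=\sup_{f,\,w}\ \mathbb E_w\,\mathrm{KL}(p_w\|\hat p_n). \tag{2}
$$

Here $f$ ranges over all $K$-tuples of components on all sample spaces. For i.i.d. observations from *any* law and any $w\in\Delta$, exchangeability gives

$$
\mathbb E\log\frac{p_w(X_{n+1})}{\hat p_n(X_{n+1})}\le\frac{G_{n+1}}{n+1},
\qquad\text{so that}\qquad R_n\le\frac{G_{n+1}}{n+1}. \tag{3}
$$

The expectation is well defined because the ratio is bounded above: $\bar w_j\ge\eta^{n+1}\Pi(\min_kw_k\ge\eta)$ for every $\eta>0$.

The paper proceeds as follows:

1. Section 2 exhibits three fixed components for which a natural prior loses a factor $\log\log n$.
2. Section 3 bounds $G_n$ from above and $nR_n$ from below by the logarithm of a doubling constant of the prior.
3. Section 4 determines the order of both quantities for every Beta–Liouville prior. It also shows that the gap can depend exponentially on $K$.

## 2 The special case of 3-component mixtures

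Consider a null component $f_3$ and two signal components. Give the signal fraction $w_1+w_2$ a uniform prior, and split it uniformly between the signals. This is (1) with all parameters equal to one, so $\pi(w)\propto1/(w_1+w_2)$.

**Proposition 1.** *On $\{-1,0,1\}$, let $f_1$ be the point mass at $1$, $f_2$ the point mass at $0$, and $f_3$ the uniform law on $\{-1,1\}$. Under this prior,*

$$
\sup_w\mathbb E_w\,\mathrm{KL}(p_w\|\hat p_n)\ge\Big(\frac18-o(1)\Big)\frac{\log\log n}{n}.
$$

*Proof.* Take the true weight to be $(t_0,0,1-t_0)$, where $4nt_0^2=\log\log n$. No observation equals $0$. By Chebyshev's inequality, the sample mean lies in $[0,2t_0]$ with probability tending to one. Fix such a sample.

Substitute $w_1=(1-w_2)t$. The posterior density of $t\in[0,1]$ is proportional to $L(t)\omega(t)$, where

$$
L(t)=\prod_i(1+tx_i),\qquad \omega(t)=\int_0^1\frac{(1-w_2)^{n+1}}{t+(1-t)w_2}\,dw_2 .
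$$

We have $\omega(t)\le1/(nt)$ everywhere, and $\omega(t)\ge c/(nt)$ for $t\ge1/n$, with an absolute $c>0$. For $t\le n^{-1/2}$ we have $L(t)\ge(1-t^2)^{n/2}\ge\frac12$. Since $\log(1+z)\le z-z^2/4$ on $(-1,1]$, we also have $L(t)\le\exp(2nt_0t-nt^2/4)$. Therefore

$$
\bar w_1\le\frac{\int tL\omega\,dt}{\int L\omega\,dt}
\le\frac{e^{4nt_0^2}\sqrt{4\pi/n}}{(c/4)\log n}=O(n^{-1/2})=o(t_0).
$$

The mean of $p_w$ is $w_1$. Pinsker's inequality now bounds the loss below by $(\frac12-o(1))t_0^2$. ∎

The data confine the posterior to a thin strip along the edge $w_2=0$. On that strip the prior behaves like $dt/t$, whose mass near zero outweighs the evidence for a signal. We therefore need to measure how a prior behaves on thin convex sets.

**Remark 1 (Visible labels).** Nothing similar happens if the components have disjoint supports. Let $c_j$ be the label counts and $m=n-c_K$. Under (1),

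$$
\bar w_j=\frac{\gamma+m}{\gamma+\alpha_K+n}\cdot\frac{\alpha_j+c_j}{a+m}\quad(j<K),\qquad
\bar w_K=\frac{\alpha_K+c_K}{\gamma+\alpha_K+n}.
$$

The leave-one-out probability of a label seen $c_j\ge1$ times is thus $(c_j+O(1))/n$, and is at least a constant times $c_j/n$. Each label contributes at most $c_j\log(1+O(1/c_j))=O(1)$ to the gap.

## 3 Structural bounds for a general prior

For $0\le\varepsilon<1$, call $(B,v)$ an *$\varepsilon$-pair* if $B\subseteq\Delta$ is compact and convex, $v\in\Delta$, and $B\supseteq(1-\varepsilon)v+\varepsilon\Delta$. In particular, $v\in B$. Let $D_\varepsilon$ be the least constant such that

$$
\Pi(2B-v)\le D_\varepsilon\,\Pi(B)\qquad\text{for every $\varepsilon$-pair},
$$

with $D_\varepsilon=\infty$ if there is none. Here $2B-v$ is the dilation of $B$ by two about $v$.

Doubling on convex sets is a standard hypothesis in Monge–Ampère theory, going back to Jerison and Caffarelli; see Jhaveri and Savin (2022). The small simplex that sets the resolution $\varepsilon$ comes from Blum and Kalai's (1999) analysis of universal portfolios.

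### 3.1 An upper bound for every data set

**Theorem 1.** *There is an absolute constant $C$ such that, for every prior and every $n$,*

$$
G_n\le CK^22^K\log\big(eD_{1/(n+1)}\big).
$$

Deleting one observation can change its prediction by a factor comparable to the doubling constant. The main task is to show that these losses cannot accumulate over many observations.

*Proof.* Assume that $D=D_{1/(n+1)}$ is finite, and put $\Lambda=\log(eD)\ge1$ and $h=K\Lambda\ge2$. The gap is continuous in the array $(f_j(x_i))$, so we may assume that all its entries are positive.

*Step 1: a reference point.* Let $v$ maximise $\sum_i\log p_w(x_i)+\Lambda\sum_j\log w_j$. It is an interior point. Define the following functions of $w$:

$$
u_j=\frac{w_j}{v_j},\qquad U=\sum_ju_j,\qquad y_i=\frac{p_w(x_i)}{p_v(x_i)}=\sum_j\tau_{ij}u_j.
$$

The numbers $\tau_{ij}=v_jf_j(x_i)/p_v(x_i)$ sum to one over $j$, so $y_i\le U$. Stationarity at $v$ says that

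$$
\sum_i(1-y_i)=\Lambda U-h\qquad\text{on }\Delta. \tag{4}
$$

Let $\psi(y)=y-1-\log y$, and recall that $\psi(y)\ge(y-1)^2/(2\max(1,y))$. By (4),

$$
H:=\sum_i\psi(y_i)+\Lambda U=h-\sum_i\log y_i .
$$

Thus $H$ is convex and nonnegative, $H(v)=h$, and the posterior is proportional to $e^{-H}d\Pi$.

Write $\langle\cdot\rangle$ for posterior expectation. Then $p_v(x_i)/\hat p_{-i}(x_i)=\langle1/y_i\rangle$, while $\sum_i\log y_i\le h$ everywhere. Using (4) again, the gap is at most

$$
\Lambda\langle U\rangle+\sum_iA_i,\qquad A_i=\log\langle1/y_i\rangle-\langle1-y_i\rangle. \tag{5}
$$

Put $q_i=(y_i-1)^2/y_i$. Since $1/y_i=2-y_i+q_i$, we have $A_i\le\langle q_i\rangle$.

*Step 2: localisation.* Remove the largest observation term from $H$, and set

$$
H^\flat=H-\max_i\psi(y_i)\ge\Lambda U.
$$

For $k\ge0$, let $B_k=\{H\le h+2^kh\}$. With $\varepsilon=1/(n+1)$, every $y_i$ is at least $1-\varepsilon$ on $(1-\varepsilon)v+\varepsilon\Delta$, so $H\le h+1$ there. Hence each $(B_k,v)$ is an $\varepsilon$-pair. Convexity gives $B_{k+1}\subseteq2B_k-v$, and so $\Pi(B_k)\le D^k\Pi(B_0)$.

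Suppose that $H^\flat(w)\le t$, and let $i$ be the removed index. At the midpoint of $w$ and $v$, the convex function $H-\psi(y_i)$ is at most $(t+h)/2$. The remaining term there is

$$
\psi\Big(\frac{1+y_i(w)}2\Big)\le1+\frac{y_i(w)}2\le1+\frac t2.
$$

So $H\le t+h$ at the midpoint. It follows that $\Pi(H^\flat\le2^kh)\le D^{k+1}\Pi(B_0)$. Since $D\le e^{h/2}$, summing over dyadic shells yields

$$
\int e^{-H^\flat/2}d\Pi
\le\Pi(B_0)\Big(e^{h/2}+\sum_{k\ge1}e^{h((k+1)/2-2^{k-2})}\Big)
\le e^{2h}\Pi(B_0)\le e^{4h}\int e^{-H}d\Pi. \tag{6}
$$

In particular, $\langle e^{H^\flat/2}\rangle\le e^{4h}$, and Jensen's inequality gives $\langle U\rangle\le8K$.

Next observe that

$$
q_ie^{-\psi(y_i)}=(y_i-1)^2e^{1-y_i}\le6\min(\psi(y_i),1),\qquad
\sum_i\min(\psi(y_i),1)\le1+H^\flat.
$$

As $H-\psi(y_i)\ge H^\flat$ for every $i$, the sum $Q=\sum_iq_i$ satisfies

$$
Qe^{-H}\le6(1+H^\flat)e^{-H^\flat}\le12e^{-3H^\flat/4}.
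$$

Put $T=24h$ and $\Omega=\{H^\flat\le T\}$. This compact set contains $v$, and $U\le24K$ on it. By (6),

$$
\langle Q\rangle\le12e^{4h},\qquad\langle Q\mathbf 1_{\Omega^c}\rangle\le12e^{-2h}\le1. \tag{7}
$$

*Step 3: observations with $y_i$ bounded below.* Let $b_i=\min_\Omega y_i$ and $\kappa=(25eK)^{-4}$. If $b_i\ge\kappa$, then $\kappa\le y_i\le24K$ on $\Omega$, so $q_i\le(2/\kappa)\min(\psi(y_i),1)$ there. By (7), the sum of $A_i$ over these indices is at most

$$
1+2(1+T)/\kappa=O(K^5\Lambda).
$$

*Step 4: the other observations.* If $b_i<\kappa$, choose $w^i\in\Omega$ with $y_i(w^i)=b_i$, and put

$$
J_i=\{j:u_j(w^i)\le\sqrt{b_i}\}.
$$

Since $b_i=\sum_j\tau_{ij}u_j(w^i)$, we have $\sum_{j\notin J_i}\tau_{ij}\le\sqrt{b_i}$.

Divide these indices into at most $2^K$ classes according to $J_i$. Within a class, let $i_0$ have the smallest $b_i$. At the single point $w^{i_0}$, *every* member $i$ of the class satisfies

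$$
y_i\le\sqrt{b_{i_0}}+24K\sqrt{b_i}\le25K\sqrt{b_i},
\qquad\text{and hence}\qquad
\psi(y_i)\ge\tfrac14\log(1/b_i)\ge1.
$$

But $H^\flat(w^{i_0})\le T$. After at most one exceptional index is discarded, the class therefore has at most $T$ members, and $\sum\log(1/b_i)\le4T$ over them.

We now use $A_i\le\log\langle1/y_i\rangle+8K$. By (7) and $1/y_i\le2+q_i$, a retained index has $\langle1/y_i\rangle\le1/b_i+3\le4/b_i$. The exceptional index has $\langle1/y_i\rangle\le2+12e^{4h}$. Each class thus contributes $O(KT)=O(K^2\Lambda)$ to (5). Summing all contributions proves the theorem. ∎

### 3.2 A lower bound in the well-specified model

**Theorem 2.** *There are $c_K>0$ and $n_K$, depending only on $K$, such that for every prior and every $n\ge n_K$,*

$$
1+nR_n\ge c_K\min\big\{\log D_{n^{-1/20}},\ n^{1/10}\big\}.
$$

*Proof.* Put $\rho^2=1+nR_n$, and assume that $\rho\le n^{1/20}$, since otherwise there is nothing to prove. All constants below depend only on $K$.

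*Step 1: nearly Gaussian likelihoods of prescribed shape.* Let $\phi$ be an affine bijection from the affine hull of $\Delta$ to $\mathbb R^d$, with $|\phi|\le n^{1/9}$ on $\Delta$. Let $\Theta=\phi(\Delta)$, and let $\mu$ be the image of $\Pi$. Define

$$
F(y)=\int e^{-|y-\theta|^2/2}d\mu(\theta),\qquad
g(y)=\frac1{F(y)}\int\theta\,e^{-|y-\theta|^2/2}d\mu(\theta).
$$

We claim that for every $\theta_0\in\Theta$ there is a $y$ with $|y-\theta_0|\le C$ and $|g(y)-y|\le C\rho$.

On the $2d$ signed coordinate vectors of $\mathbb R^d$, set

$$
p_w(x)=\frac1{2d}\Big(1+\sqrt{d/n}\ x\cdot\phi(w)\Big).
$$

For large $n$ this is a positive probability mass function. It is affine in $w$, so it is a mixture of $K$ components. Sample from it at $\phi(w)=\theta_0$, and put

$$
\bar\theta=\phi(\bar w),\qquad Y=\sqrt{d/n}\sum_iX_i,\qquad S=\frac dn\sum_iX_iX_i^\top.
$$

Pinsker's inequality gives $\mathrm{KL}(p_w\|\hat p_n)\ge|\bar\theta-\theta_0|^2/(2dn)$. Also $\mathbb EY=\theta_0$ and $\mathbb ES=I$. Hence

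$$
\mathbb E|\bar\theta-\theta_0|^2\le2d\rho^2,\qquad
\mathbb E|Y-\theta_0|^2\le d,\qquad
\mathbb E\|S-I\|_{\mathrm F}^2\le d^2/n.
$$

By Markov's inequality, there is a sample for which each of the three squares is at most four times its stated bound. For this sample, the log-likelihood is, up to an additive constant and uniformly on $\Theta$,

$$
Y\cdot\theta-\tfrac12\theta^\top S\theta+O(n^{-1/2}|\theta|^3)
=Y\cdot\theta-\tfrac12|\theta|^2+O(n^{-1/6}).
$$

Thus $|\bar\theta-g(Y)|=O(n^{-1/6+1/9})$, and $y=Y$ proves the claim.

*Step 2: comparison of prior masses.* Jensen's inequality gives

$$
\log F(y')\ge\log F(y)+(g(y)-y)\cdot(y'-y)-\tfrac12|y'-y|^2.
$$

Given $\theta,\theta'\in\Theta$, cut the segment between them into at most $1+|\theta-\theta'|$ pieces of length at most one. Replace each subdivision point by the nearby $y$ from Step 1. Apply the inequality along this chain, with a final step to $\theta'$ itself. Each step costs at most $C\rho$.

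At the start of the chain, $F(y)\ge e^{-C}\mu(\mathsf B(\theta,1))$, where $\mathsf B$ denotes a closed Euclidean ball. Consequently

$$
\mu(\mathsf B(\theta,1))\le e^{C\rho(1+|\theta-\theta'|)}F(\theta'). \tag{8}
$$

*Step 3: doubling.* Let $(B,v)$ be an $n^{-1/20}$-pair. By John's ellipsoid theorem, there are a point $o$ and a Euclidean norm such that

$$
\{\|w-o\|\le1\}\subseteq B\subseteq\{\|w-o\|\le d\}.
$$

In this norm, $\Delta$ has diameter at most $2dn^{1/20}$. Put $V(r)=\Pi(\|w-o\|\le r)$. Let $M=A\rho$ and $\beta=M^2/16$, where $A\ge4$ is a constant to be chosen. The function $V(r)r^{-\beta}$ is upper semicontinuous and tends to zero at infinity. It therefore attains a positive maximum on $[\frac12,\infty)$, say at $r$.

Suppose that $r\ge1$. Choose $\phi$ with $|\phi(w)|=M\|w-o\|/r$. For large $n$, we have $|\phi|\le2dAn^{1/10}\le n^{1/9}$ on $\Delta$, so (8) applies. Maximality gives $\mu(\mathsf B(0,2^kM))\le2^{k\beta}V(r)$ for all $k\ge-1$. Hence

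$$
F(0)\le V(r)\Big(2^{-\beta}+\sum_{k\ge0}2^{k\beta}e^{-2\beta4^k}\Big)\le2^{1-\beta}V(r).
$$

Cover $\Theta\cap\mathsf B(0,M)$ by at most $(2M+1)^d$ unit balls centred in that set. Applying (8) with $\theta'=0$ gives

$$
V(r)\le(2M+1)^d\,e^{C\rho(1+M)}\,2^{1-M^2/16}\,V(r).
$$

For a sufficiently large $A=A(K)$, this is false for every $\rho\ge1$.

Therefore $r<1$, and maximality yields

$$
\Pi(2B-v)\le V(3d)\le(6d)^\beta V(1)\le(6d)^\beta\,\Pi(B).
$$

Thus $\log D_{n^{-1/20}}\le\beta\log(6d)\le C\rho^2$. ∎

**Corollary 1.** *If $D_0<\infty$, then $G_n$ is bounded. Otherwise both $G_n$ and $nR_n$ tend to infinity.*

*Proof.* For any $0$-pair $(B,v)$, the sets $(1-\varepsilon)B+\varepsilon\Delta$ form $\varepsilon$-pairs with $v$ and decrease to $B$. Hence $D_\varepsilon\uparrow D_0$ as $\varepsilon\downarrow0$. Apply Theorems 1 and 2 together with (3). ∎

## 4 Generalization to Beta–Liouville $K$-mixtures

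### 4.1 The three regimes

Write $[k]=\{1,\dots,k\}$. Define the *index* of the prior (1) by

$$
\sigma=\max\Big\{\ \max_{\substack{J\subseteq[K]\\ J\not\supseteq[d]}}\ \sum_{j\in J}(1-\alpha_j),\quad
a-\gamma+\max_{\emptyset\ne J\subseteq[d]}\ \sum_{j\in J}(1-\alpha_j)\Big\}\ \ge0. \tag{9}
$$

It measures the strongest singularity of the prior along a thin tube on which the weights in $J$ tend to zero together. In the first term the total $s$ stays positive. In the second it also tends to zero.

**Theorem 3.** *For every Beta–Liouville prior, as $n\to\infty$,*

$$
G_n\asymp nR_n\asymp
\begin{cases}
1,&\sigma<1,\\
\log\log n,&\sigma=1,\\
\log n,&\sigma>1.
\end{cases}
$$

*The implied constants depend only on the prior. The upper bounds for $R_n$ also hold for the excess log-loss under an arbitrary i.i.d. law.*

*Proof.* By Lemma 1 in the appendix, $\log(eD_\varepsilon)$ has order $1$, $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$ in the three cases. These orders are the same at $\varepsilon=1/(n+1)$ and at $\varepsilon=n^{-1/20}$.

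Theorem 1 and (3) give all the upper bounds. Theorem 2 and (3) give the lower bounds when $\sigma\ge1$. For $\sigma<1$, take components with disjoint supports. The minimax Kullback–Leibler risk of this multinomial model is $(1+o(1))d/(2n)$ (Braess and Sauer, 2004). ∎

Some common choices are listed below. The Dirichlet$(\frac12,\dots,\frac12)$ law is the Jeffreys prior of the model with visible labels.

| Prior | Index $\sigma$ | Order of $R_n$, $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|---|
| Flat Dirichlet | $0$ | $1/n$ | $1/n$ | $1/n$ |
| Dirichlet$(\frac12,\dots,\frac12)$ | $(K-1)/2$ | $1/n$ | $\log\log n/n$ | $\log n/n$ |
| Dirichlet$(\frac1K,\dots,\frac1K)$ | $(K-1)^2/K$ | $1/n$ | $\log n/n$ | $\log n/n$ |
| $\mathcal{BL}$ with all parameters $1$ | $K-2$ | $1/n$ | $\log\log n/n$ | $\log n/n$ |

**Remark 2 (Choosing hyperparameters).** Every Beta prior has $\sigma<1$, so experiments with two components cannot reveal the other regimes. A symmetric Dirichlet$(\alpha)$ prior has a bounded gap exactly when $\alpha>(K-2)/(K-1)$. In the three-group model, the gap is bounded exactly when

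$$
\gamma>\max(1,\alpha_1,\alpha_2)\qquad\text{and}\qquad\alpha_3+\min(\alpha_1,\alpha_2)>1.
$$

### 4.2 Dependence on the number of components

The exponential factor in Theorem 1 cannot be replaced by a polynomial.

**Theorem 4.** *Let $\Pi$ be symmetric Dirichlet with parameter $0<\alpha<1$. Put*

$$
m=\Big\lfloor\frac1{1-\alpha}\Big\rfloor+1,\qquad
\delta=m(1-\alpha)-1\in(0,1),\qquad
k=\Big\lfloor\frac{K-1}m\Big\rfloor,
$$

*and assume that $k\ge1$. Then, for an absolute constant $C$,*

$$
\frac\delta2\binom{k}{\lceil k/2\rceil}
\le\liminf_{n\to\infty}\frac{G_n}{\log n}
\le\limsup_{n\to\infty}\frac{G_n}{\log n}
\le\frac{CK^42^K}{\alpha}.
$$

*Proof.* The upper bound follows from Theorem 1 and Lemma 1, with $b=2d/\alpha$ and $\sigma\le K$.

For the lower bound, we specify each observation by its likelihood $w\mapsto p_w(x_i)$. Any finite list of nonzero linear forms with nonnegative coefficients can be realised up to a constant factor: use a finite sample space with one extra point for normalisation. Constant factors do not affect the gap.

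Form $k$ disjoint groups of $m$ components, and let $W_g$ be the total weight of group $g$. Put $\ell=\lceil k/2\rceil$. The data consist of:

- $N$ copies of each of the two forms $1\pm(w_j-w_{j'})$, for every pair $j<j'$ in a common group;
- one copy of $\sum_{g\in S}W_g$, for every $\ell$-element set $S\subseteq[k]$;
- a bounded number of constant forms, bringing the total to $n$.

Thus $N\asymp n$. Write $\varepsilon=N^{-1/2}$, and let $\Phi=\prod(1-(w_j-w_{j'})^2)^N$ be the likelihood of the first batch.

Under the prior, the vectors of within-group proportions are independent of each other and of the totals. Their densities are bounded above and below near the barycentre. Since $\frac14\mathbf 1\{|z|\le\varepsilon\}\le(1-z^2)^N\le e^{-Nz^2}$ for $|z|\le1$ and $N\ge2$,

$$
\mathbb E_\Pi[\Phi\mid W]\asymp\prod_{g=1}^k\min(1,\varepsilon/W_g)^{m-1}.
$$

The totals have density proportional to $\prod_gW_g^{m\alpha-1}\,(1-\sum_gW_g)^{(K-mk)\alpha-1}$. For fixed integers $c_g\ge0$, this gives

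$$
\mathbb E_\Pi\Big[\Phi\prod_gW_g^{c_g}\Big]
\asymp\prod_g\int_0^1t^{m\alpha+c_g-1}\min(1,\varepsilon/t)^{m-1}dt
\asymp\varepsilon^{\,km\alpha+\delta\,\#\{g:\,c_g>0\}}. \tag{10}
$$

For the first comparison, the last factor of the density is integrable along rays from the origin. The rest of the integrand changes by a bounded factor under dilations of bounded ratio. We may therefore drop that last factor and replace the domain by a cube. For the second comparison, each integral has order $\varepsilon^{m\alpha}$ if $c_g=0$, and order $\varepsilon^{m-1}=\varepsilon^{m\alpha+\delta}$ otherwise.

Now expand $\prod_S\sum_{g\in S}W_g$. By (10), the order of $Z$ is determined by the least size of a set that meets every $S$. This size is $k-\ell+1$. If any one $S$ is deleted, it falls to $k-\ell$, attained by the complement of that $S$. (This is the extremal critical hypergraph of Bollobás, 1965.) Each of these $\binom k\ell$ observations therefore has

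$$
\hat p_{-i}(x_i)=Z/Z_{-i}\asymp n^{-\delta/2}.
$$

For an observation in the first batch, $\hat p_{-i}(x_i)$ is the posterior harmonic mean of its form, so it is at most $1\pm(\bar w_j-\bar w_{j'})$. The predictions for each opposite pair thus have product at most one. Finally, the log-likelihood at the barycentre of $\Delta$ does not depend on $n$. Hence $G_n\ge\frac\delta2\binom k\ell\log n-O(1)$. ∎

**Remark 3.** For $\alpha=\frac12$, the lower coefficient is at least a constant times $2^{K/3}/\sqrt K$. On the same data, predicting each observation from its predecessors loses at most $\frac{K-1}2\log(n+1)+\log2$, by the Cover–Ordentlich bound. Predicting it from all the other observations can thus be worse by a factor exponential in $K$.

## 5 Conclusion

The worst-case accuracy of the exact mixture posterior depends on how the prior distributes mass within thin convex sets. For Beta–Liouville priors this reduces to the index (9), which separates three regimes for both cross-validation and predictive risk. Several default priors lose the $1/n$ rate as soon as a third component is added.

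We have determined orders in $n$, but not leading constants. Except in Proposition 1, the components in the diverging lower bounds for $nR_n$ depend on $n$. The exponential dependence on $K$ is established for the gap only, and the sharp dependence of the risk on $K$ is not addressed. Hyperparameters are fixed throughout, so fitting them across strata would require a further argument.

## Appendix A. The doubling constant of the Beta–Liouville distribution

Put $I(\eta)=\int_0^1\max(t,\eta)^{-\sigma}dt$. As $\eta\to0$, this has order $1$, $\log(1/\eta)$ or $\eta^{1-\sigma}$ in the three regimes.

**Lemma 1.** *There are positive constants $b,c,C$, depending only on the prior, such that for all small $\varepsilon$,*

$$
cI(\varepsilon)\le D_\varepsilon\le CI(\varepsilon^b).
$$

*For a symmetric Dirichlet prior with $\alpha<1$, one may take $b=2d/\alpha$.*

*Proof.* Write $\Delta^\circ=\{w\in\Delta:\min_jw_j\ge1/(2K)\}$.

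*Upper bound.* Let $(B,v)$ be an $\varepsilon$-pair. The set $(1-\varepsilon)v+\varepsilon\Delta^\circ\subseteq B$ has volume of order $\varepsilon^d$, and all its coordinates are at least $\varepsilon/(2K)$. Thus $\Pi(B)\ge c\varepsilon^{b_1}$ for some $b_1>0$.

For $b_2=\frac12\min(\gamma,\alpha_1,\dots,\alpha_K)$, the prior moments $\mathbb E w_j^{-b_2}$ are finite. With $b=b_1/b_2$ and $\eta=\varepsilon^b$, Markov's inequality gives

$$
\Pi(\min_jw_j<\eta)\le C\,\Pi(B).
$$

In the symmetric Dirichlet case the density is bounded below, so we can take $b_1=d$ and $b_2=\alpha/2$.

It remains to bound the mass of the part of $2B-v$ where $\min_jw_j\ge\eta$. Use polar coordinates about $v$. A ray meets $(2B-v)\cap\Delta$ in a segment $w(r)=v+r(z-v)$, $0\le r\le1$, whose first half lies in $B$. The measure on this segment is proportional to $r^{d-1}\pi(w(r))\,dr$. We may ignore segments that are degenerate or lie in the boundary of $\Delta$.

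For each form $\lambda\in\{w_1,\dots,w_K,s\}$, let

$$
\rho_\lambda(r)=\frac{\lambda(w(r))}{\lambda(w(1/2))},
$$

and abbreviate the subscript $w_j$ to $j$. These functions are nonnegative and affine. They lie in $[\frac12,\frac32]$ for $r\in[\frac14,\frac12]$, so the first half of the segment has mass at least $c\,\pi(w(\frac12))$.

Now take $r\ge\frac12$ with $\min_jw_j(r)\ge\eta$, and put $t=\max(1-r,\eta)$. Then $t\le\rho_\lambda\le2$. Write $\min(\rho_\lambda,1)=t^{\xi_\lambda}$ with $\xi_\lambda\in[0,1]$. By (1),

$$
\frac{\pi(w(r))}{\pi(w(1/2))}\le Ct^{-E},\qquad
E=(a-\gamma)\xi_s+\sum_j(1-\alpha_j)\xi_j.
$$

For $x\in(0,1)$, let $J_x=\{j:\xi_j>x\}$. The number $\rho_s$ is a convex combination of $\rho_1,\dots,\rho_d$, and $1$ is a convex combination of $\rho_s$ and $\rho_K$. Hence $\xi_s\le x$ implies $J_x\not\supseteq[d]$, while $\xi_s>x$ implies $\emptyset\ne J_x\subseteq[d]$. These are the two cases in (9), so

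$$
E=\int_0^1\Big((a-\gamma)\mathbf 1\{\xi_s>x\}+\sum_{j\in J_x}(1-\alpha_j)\Big)dx\le\sigma.
$$

The relevant part of the second half therefore has mass at most $CI(\eta)\,\pi(w(\frac12))$. Integrating over rays proves the upper bound.

*Lower bound.* Since $D_\varepsilon\ge1$, we may assume that $\sigma\ge1$. Let $J\ne\emptyset$ attain the maximum in (9).

- If $J$ belongs to the first term, put $J_0=\emptyset$. Let $v$ be the barycentre of $\Delta$, and $z$ that of the face $\{w_j=0\text{ for }j\in J\}$.
- If $J$ belongs to the second term, put $J_0=[d]\setminus J$. Let $v$ be the barycentre of the face spanned by $J\cup\{K\}$, and $z$ the $K$-th vertex.

Along $z_t=z+t(v-z)$, the coordinates in $J$ have order $t$, those in $J_0$ vanish, and the others are at least $1/K$. The form $s$ has order $1$ in the first case and order $t$ in the second.

Let $B=(1-\varepsilon)[z_{1/2},v]+\varepsilon\Delta$ and $\nu=\prod_{j\in J_0}\varepsilon^{\alpha_j-1}$. Then $(B,v)$ is an $\varepsilon$-pair. On $B$, the coordinates in $J_0$ lie in $[0,\varepsilon]$ and all other forms are bounded below. Covering $B$ by $O(1/\varepsilon)$ boxes of side $O(\varepsilon)$ in the coordinates $w_1,\dots,w_d$ gives

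$$
\Pi(B)\le C\nu\varepsilon^{d-1}.
$$

On the other hand, $2B-v$ contains $(1-2\varepsilon)z_t+2\varepsilon\Delta^\circ$ for every $t\in[0,1]$. For $\varepsilon\le\frac14$ and $t=8K\varepsilon i\le1$, $i=1,2,\dots$, these sets are disjoint, as any coordinate in $J$ shows. Each has mass of order $\nu\varepsilon^dt^{-\sigma}$. Summing gives $\Pi(2B-v)\ge c\nu\varepsilon^{d-1}I(\varepsilon)$, which proves the lower bound. ∎
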